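\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{strategy}{Strategy}
\newtheorem{remark}{Remark}

\newcommand{\re}{\mathbb{R}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\cx}{\mathcal{X}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\ce}{\mathcal{E}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\co}{\mathcal{O}}
\newcommand{\ep}{\varepsilon}
\newcommand{\pr}{\operatorname{Proj}}
\newcommand{\gdec}{\mathcal{G}^{\mathrm{dec}}_c}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\iprod}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\textbf{Feedback Deception in Bandit Learning:\\ The Optimal Rate and Deception Beyond Small Gains}}
\author{Claude}
\date{Autonomous unpublished manuscript}
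\maketitle

\begin{abstract}
A player who receives a signal correlated with an opponent's exploration can move the outcome of bandit learning. Tang, Abdelgalil and Poveda showed that injecting this signal with a small constant gain leads to a \emph{deceptive Nash equilibrium (DNE)}. Their mean-square error after $k$ rounds is $\co(n^2/(\delta^2k)+\delta^2)$, where $n$ is the action dimension and $\delta$ the exploration radius, so accuracy $\ep$ takes $\co(n^2/\ep^2)$ rounds. We keep the victim's algorithm and the deceiver's signals, and let the gain respond to the deceiver's observed costs. Under a nondegeneracy condition, a deceiver with a local model of the game reaches the same DNE with error $\co(n^2/(\delta k)+\delta^2)$, that is, in $\co(n^2/\ep^{3/2})$ rounds. A deceiver with no model reaches a nondegenerate global minimizer of its own cost in $\co(\ep^{-3/2})$ rounds, with no monotonicity or small-gain condition. We prove that no deceiver can improve the exponent $3/2$, that the factor $n^2$ is optimal for the worst leak, and that constant gains need $\Omega(n^2/\ep^2)$ rounds.
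\end{abstract}

\section{Introduction}

A bandit learner perturbs its action at random and correlates the perturbation with the cost that follows \cite{fkm,bravo}. An opponent who sees part of the perturbation can make the cost depend on it, and so can alter what is learned. Tang, Abdelgalil and Poveda \cite{tap} formalized this as \emph{deceptive bandit learning (DBL)}. Their main theorem concerns strongly monotone games and constant coupling gains small enough to preserve monotonicity. It shows that play approaches a DNE within $\co(n^2/\ep^2)$ rounds, which matches the deception-free guarantee of \cite{dfr}. We ask whether this rate and the small-gain condition are limits of deception itself, or only of constant gains.

\emph{\textbf{Contributions:}} Both limits can be passed while the victim's algorithm, the leak, and the signals observed by the deceiver stay as in \cite{tap}.
\begin{enumerate}
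\item Theorem \ref{thm1} replaces the term $n^2/(\delta^2k)$ in \cite[Thm.~1]{tap} by $n^2/(\delta k)$, for the same DNE, under a local nondegeneracy condition. If that condition holds globally, then monotonicity and the small-gain condition can be dropped, and the target is arbitrary. This deceiver knows its target and a local model of the game.
\item Theorem \ref{thm2} obtains the same dependence on $\delta$ and $k$ for a deceiver that knows neither cost function, nor the leakage covariance, nor the target. Play approaches the profile that is best for the deceiver in the whole action space. Neither monotonicity nor convexity is assumed.
\item Theorem \ref{thm3} gives matching lower bounds. They hold in each game in which the victim's target action is interior and its cost at the target is nonzero. They also show that the bound of \cite{tap} is tight for DBL, so a better rate requires a different rule for the deceiver.
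\end{enumerate}
The nondegeneracy conditions are additional to the hypotheses of \cite{tap}, and some such condition is necessary (Remark \ref{rem_nec}). The constants in Theorem \ref{thm1} are dimension-free, while those in Theorem \ref{thm2} grow rapidly with $n$.

\emph{\textbf{Related Literature:}} The model and the conditional mean of the victim's estimator come from \cite{tap}, which to our knowledge has the only earlier finite-time guarantee for this problem. Tuning a deception gain by cost feedback is an idea of \cite{tjckp}, where an integrator regulates the deceiver's cost in continuous time. The general theorem there is local and requires a DNE that is already stable at constant gain. Matrices of deception parameters appear in \cite{akp}. Without deception, the one-point estimator gives mean-square error $\co(k^{-1/2})$ \cite{dfr,tk}. Residual estimators \cite{zzjz,hh} have smaller variance, but a deceiver cannot make its victim adopt one. Treating a learner as a controlled system is familiar from incentive design \cite{hlo} and from work on steering no-regret learners \cite{bpr,zmm}, where the control does not pass through leaked exploration. Our strategies borrow the feasibility adjustment of \cite{bravo}, the residual estimator of \cite{zzjz}, direct search \cite{klt}, and random search \cite{sw}.

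\section{Preliminaries}

Vectors carry the Euclidean norm and matrices the operator norm. We write $\mathbb{B}_r(p)$ for a closed ball, $\mathbb{S}^n$ for the unit sphere of $\re^n$, $\pr_E$ for the projection onto a closed convex set $E$, and $\nabla_i$ for the gradient in $x_i$. The letter $K$ and the notation $\co(\cdot)$ stand for positive constants that may change from line to line. Unless stated otherwise, they do not depend on $\delta$, on $k$, or on the tuning parameters $\tau$ and $\alpha$ introduced below. Outside Theorem \ref{thm2} and its proof, they depend on $n$ only through the constants named in the assumptions.

\section{Problem Setup}

Player $i\in\{1,2\}$ chooses $x_i\in\cx_i\subset\re^n$ and pays $J_i(x)$, where $x=(x_1,x_2)\in\cx=\cx_1\times\cx_2$. Player 1 is the victim and player 2 the deceiver.

\begin{assumption}\label{as1}
Each $\cx_i$ is compact and convex and contains a ball $\mathbb{B}_{r_i}(p_i)$ with $r_i>0$. The diameter of $\cx$ is $D$. Each $J_i$ is $C^1$ near $\cx$. On $\cx$, the gradient $\nabla J_i$ is $L$-Lipschitz, and $|J_i|,\norm{\nabla J_i}\le\bar J$.
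\end{assumption}

For $t\in[0,r_i]$ let $T_i^t(u)=p_i+(1-t/r_i)(u-p_i)$ and $\cx_i^t=T_i^t(\cx_i)$. Then $\cx_i^t+\mathbb{B}_t(0)\subset\cx_i$, and $T_i^t$ moves each point of $\cx_i$ by $\co(t)$.

\subsection{The Victim's Algorithm}

Throughout, the victim runs the one-point method of \cite{fkm,bravo} with radius $\delta$ and steps $\eta_k=q/k$, where $q>0$ is fixed. Put $s_k=\eta_k/\delta$. Starting anywhere in $\cx_1^\delta$, in round $k\ge1$ it draws $\mu_{1,k}\in\mathbb{S}^n$, plays $\bar x_{1,k}$, and updates:
\begin{equation}\label{victim}
\bar x_{1,k}=x_{1,k}+\delta\mu_{1,k},\qquad
x_{1,k+1}=\pr_{\cx_1^\delta}\bigl(x_{1,k}-s_k\,nJ_1(\bar x_k)\mu_{1,k}\bigr).
\end{equation}
Here $\bar x_k=(\bar x_{1,k},\bar x_{2,k})$ is the profile actually played.

\section{Bandit Feedback with Adaptive Deception}

\subsection{Information Available to the Deceiver}

Let $\cf_k$ be the history before round $k$, including any coins the deceiver has already tossed, and let $\ex_k=\ex[\,\cdot\mid\cf_k]$. The deceiver has its own dither $\mu_{2,k}$, and it receives a signal $\Theta_k$ before it acts. We use the leakage model of \cite{tap}.

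\begin{assumption}\label{as2}
We have $\Theta_k=\Lambda_k\mu_{1,k}+w_k$. Given $\cf_k$, the three objects $\mu_{1,k}$, $\mu_{2,k}$ and $(\Lambda_k,w_k)$ are independent, and both dithers are uniform on $\mathbb{S}^n$. Moreover $\norm{\Lambda_k}\le\bar\Lambda$, $\norm{w_k}\le\bar w$, and $\ex_k[\Lambda_k]=\Gamma$ for a fixed matrix $\Gamma$.
\end{assumption}

A strategy is \emph{admissible} if it chooses $\bar x_{2,k}\in\cx_2$ from $\Theta_1,\dots,\Theta_k$, the deceiver's past costs, and private randomness. In particular, it does not observe the victim's actions or costs.

\subsection{Constant Gain}

In the DBL dynamics with gain $c$, the deceiver sets $\delta_c=\delta(1+|c|(\bar\Lambda+\bar w))$ and uses
\begin{equation}\label{dbl}
\bar x_{2,k}=x_{2,k}+\delta\mu_{2,k}+c\delta\Theta_k,\qquad
x_{2,k+1}=\pr_{\cx_2^{\delta_c}}\bigl(x_{2,k}-s_k\,nJ_2(\bar x_k)\mu_{2,k}\bigr).
\end{equation}
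Let $\gdec=(\nabla_1J_1+c\Gamma^\top\nabla_2J_1,\ \nabla_2J_2)$. We call $z\in\cx$ a \emph{DNE for the gain $c$} if $\iprod{\gdec(z)}{x-z}\ge0$ for all $x\in\cx$. Suppose that $\mathcal{G}^{\mathrm{dec}}_0$ is $\gamma$-strongly monotone, that $\nabla_2J_1$ is $L_{12}$-Lipschitz, and that the \emph{small-gain condition}
\begin{equation}\label{small}
\gamma_c:=\gamma-|c|L_{12}\norm{\Gamma}>0
\end{equation}
holds. Then $\gdec$ is $\gamma_c$-strongly monotone and there is a unique DNE $x_c^*$. For $q\gamma_c>1$, Theorem 1 of \cite{tap} gives
\begin{equation}\label{old}
\ex\norm{x_k-x_c^*}^2=\co\Bigl(\frac{n^2}{\delta^2k}+\delta^2\Bigr).
\end{equation}
Under DBL we have $\norm{\bar x_k-x_k}=\co(\delta)$, so \eqref{old} is equivalent to the same bound for $\bar x_k$. We state all our results for $\bar x_k$. The deceiver's deviations therefore count toward the error.

\subsection{Feedback Gain}

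Fix $A\ge1$ and let
\[
k_0=\lceil An^2\delta^{-2}\log(1/\delta)\rceil .
\]
Divide the rounds from $k_0$ on into \emph{windows} $I_l=\{k_l,\dots,k_{l+1}-1\}$, $l\ge0$, where $k_{l+1}$ is the least integer with $\sum_{k\in I_l}s_k\ge1$. For small $\delta$ and $k\ge k_0$, the inequalities $\log(k_{l+1}/k_l)\le\sum_{k\in I_l}1/k\le k_{l+1}/k_l-1$ and the definition of $k_0$ give
\begin{equation}\label{win}
n^2s_k\le q\delta,\qquad 1\le\sum_{k\in I_l}s_k\le1+q\delta,\qquad 1+\frac{\delta}{q}\le\frac{k_{l+1}}{k_l}\le e^{2\delta/q}.
\end{equation}

At the start of each window, the deceiver fixes a base action $y\in\cx_2$ and a matrix $C\in\re^{n\times n}$. During the window it plays
\begin{equation}\label{play}
\bar x_{2,k}=T_2^t(y)+\delta\mu_{2,k}+C\Theta_k,\qquad t=\delta+\norm{C}(\bar\Lambda+\bar w).
\end{equation}
This is feasible when $t\le r_2$. We call $X=(x_{1,k},y)$ the \emph{state}. To \emph{listen} is to play a window with $C=0$ and record
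\begin{equation}\label{stats}
\hat g=\frac n\delta\sum_ks_k\Delta_k\mu_{2,k},\qquad
\hat a=\frac1\delta\sum_ks_k|\Delta_k|,\qquad
\Delta_k=J_2(\bar x_k)-J_2(\bar x_{k-1}).
\end{equation}
The sums run over the window without its first round. The last cost observed in a listening window is its \emph{reading}.

Lemma \ref{lem_win} in the Appendix explains this design. One window displaces the victim by about $-\Gamma^\top C^\top\nabla_2J_1(X)$, with an error of order $\delta+n\sqrt{s_k}$, and listening estimates $\nabla_2J_2(X)$ to the same accuracy. Feedback can therefore remove a fixed fraction of the error in a bounded number of windows. DBL has $C=c\delta I$ and needs about $1/\delta$ windows to do so, during which the victim's noise accumulates.

\section{Main Results}

\subsection{Convergence Analysis}

Fix a target $z\in\cx$.

\begin{assumption}\label{as3}
The matrix $\Gamma$ is invertible. There are $\rho,\beta,\sigma>0$ such that, for all $u,u'\in U:=\cx_1\cap\mathbb{B}_\rho(z_1)$,
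\[
\norm{\nabla_2J_1(u,z_2)}\ge\beta,\qquad
\norm{\nabla_2J_2(u,z_2)-\nabla_2J_2(u',z_2)}\ge\sigma\norm{u-u'}.
\]
\end{assumption}

If $J_2$ is $C^2$ near $z$, these inequalities hold for small $\rho$ as soon as $\nabla_2J_1(z)\ne0$ and the mixed Hessian $\nabla_1\nabla_2J_2(z)$ is invertible. For $z=x_c^*$, the condition $\nabla_2J_1(z)\ne0$ is automatic whenever deception moves the equilibrium at all.

\begin{strategy}\label{st1}
From round $k_0$ on, keep $y=z_2$ and repeat the following \emph{epoch} of two windows. Listen, and let $\hat x$ be the lexicographically first minimizer of $\norm{\nabla_2J_2(u,z_2)-\hat g}$ over $u\in U$. Then play one window with
\[
C=\tau\,\frac{b\,(\hat x-z_1)^\top\Gamma^{-1}}{\norm{b}^2},\qquad b=\nabla_2J_1(\hat x,z_2).
\]
\end{strategy}

\begin{thm}\label{thm1}
Let Assumptions \ref{as1}--\ref{as3} hold, together with one of the following conditions.
\begin{enumerate}
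\item[(a)] The map $\gdec$ is $\gamma_c$-strongly monotone for some $\gamma_c>0$, as it is under \eqref{small}. The target is $z=x_c^*$, and the deceiver runs \eqref{dbl} before round $k_0$.
\item[(b)] We have $U=\cx_1$. The target and the play before round $k_0$ are arbitrary, and the game need not be monotone.
\end{enumerate}
Then there are $\tau,A,\delta_0,M,R>0$ such that, for every $\delta\le\delta_0$ and every initial condition, Strategy \ref{st1} is admissible and
\begin{equation}\label{new}
\ex\norm{\bar x_k-z}^2\le\frac{Mn^2}{\delta k}+R\delta^2\qquad\text{for all }k\ge2k_0 .
\end{equation}
These five constants depend only on the constants in the assumptions, on $\norm{\Gamma^{-1}}$ and $q$, and in case (a) on $c$ and $\gamma_c$.
\end{thm}

The bound \eqref{old} is informative only once $k$ is of order $n^2/\delta^2$. The restriction $k\ge2k_0$ thus gives up only a logarithmic factor in the range of $k$.

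\subsection{Model-Free Convergence to the Best DNE}

The next deceiver has no model and no prescribed target.

\begin{assumption}\label{as4}
The matrix $\Gamma$ is invertible, and the following hold.
\begin{enumerate}
\item The cost $J_2$ has a unique minimizer $z$ on $\cx$, and $\nabla J_2(z)=0$. For some $\lambda>0$ and all $x\in\cx$ near $z$, we have $\iprod{\nabla J_2(x)}{x-z}\ge\lambda\norm{x-z}^2$.
\item We have $\nabla_2J_1(z)\ne0$, and $J_1(x_1,\cdot)$ is nonconstant on $\cx_2$ for every $x_1\in\cx_1$.
\end{enumerate}
\end{assumption}

Item 1 holds if $J_2$ is $C^2$ and its unique minimizer is interior with a positive definite Hessian. Other local minima are allowed. The equation $\nabla_1J_1(z)+\Gamma^\top c^\top\nabla_2J_1(z)=0$ has a solution $c\in\re^{n\times n}$. Hence, once matrix gains are allowed, $z$ is a DNE, and it is the best one for the deceiver.

A \emph{move} is a pair $m=(B,h)\in\re^{n\times n}\times\re^n$ with $\norm B,\norm h\le1$. To \emph{execute} it with amplitude $a$ is to play a window with $C=aB$ and then replace $y$ by $\pr_{\cx_2}(y-ah)$. Let $\cd$ be a finite $\nu$-net of the moves, and let $\mathcal{Y}\subset\cx_2$ be a finite $\alpha$-net of $\cx_2$.

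\begin{strategy}\label{st2}
Take $A=1$, and play arbitrarily before round $k_0$.

\emph{Global phase.} A \emph{step} resets $y$ to a uniformly random point of $\mathcal{Y}$ and executes a uniformly random move of $\cd$ with amplitude $\alpha$. An \emph{excursion} consists of $N_1$ steps, one more random reset of $y$, and a listening window. Make $N_2$ excursions, and let $f$ be their least reading. Then make up to $N_2$ more, stopping at the first reading that is at most $f+\alpha$.

\emph{Local phase.} Repeat the following \emph{epoch}. Listen, and fix $a=\tau^2\hat a$ for the rest of the epoch. A \emph{trial} of a move executes it with amplitude $a$ and then listens. Take each move of $\cd$ in turn. Repeat trials of it until a reading fails to be lower than the preceding reading, or until $\lceil1/\tau\rceil$ trials have been made.
\end{strategy}

\begin{thm}\label{thm2}
Let Assumptions \ref{as1}, \ref{as2} and \ref{as4} hold. There are constants $\nu,\alpha,\tau,N_1,\delta_0,M,R>0$ and a choice $N_2=\co(\log(1/\delta))$ such that, for every $\delta\le\delta_0$ and every initial condition, Strategy \ref{st2} is admissible and satisfies \eqref{new}. Consequently,
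\[
\ex J_2(\bar x_k)-\min_{\cx}J_2\le\frac L2\Bigl(\frac{Mn^2}{\delta k}+R\delta^2\Bigr)\qquad\text{for all }k\ge2k_0 .
\]
Here the constants may depend on $n$.
\end{thm}

The game enters Strategy \ref{st2} only through its scalar tuning parameters, much as $\gamma_c$ enters the step size required for \eqref{old}.

\subsection{Limits of Deception}

For a target $z$, let $\ce_N=\max_{N\le k\le2N}\ex\norm{\bar x_k-z}^2$.

\begin{thm}\label{thm3}
Let Assumptions \ref{as1} and \ref{as2} hold, and let $z\in\cx$ satisfy $z_1\in\operatorname{int}\cx_1$ and $J_1(z)\ne0$. Then $\ce_N\ge\delta^2$ for every strategy and every $N$. Moreover, there are $\chi,\delta_0>0$ such that the following hold for $\delta\le\delta_0$ and $N\ge n/(\chi\delta)$.
\begin{enumerate}
\item[(i)] Every strategy, even one that knows the game and observes $x_{1,k}$ and $\mu_{1,k}$ before acting, has $\ce_N\ge\chi\min\{1,n^{3/2}/(\delta N)\}$.
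\item[(ii)] If $\delta\le n^{-1/2}$, there is a leak satisfying Assumption \ref{as2} with $\Gamma=I$ and $\bar\Lambda=\bar w=1$ under which every admissible strategy has $\ce_N\ge\chi\min\{1,n^2/(\delta N)\}$.
\item[(iii)] If $z$ is a DNE for the gain $c$, then the DBL dynamics have $\ce_N\ge\chi\min\{1,n^2/(\delta^2N)\}$.
\end{enumerate}
Besides the constants in the assumptions, $\chi$ and $\delta_0$ depend only on $q$, $|J_1(z)|$, the distance from $z_1$ to $\partial\cx_1$, and in (iii) on $c$.
\end{thm}

Call the \emph{complexity} of a strategy the least $N$ such that, for some $\delta$, we have $\ex\norm{\bar x_k-z}^2\le\ep$ for all $k\ge N$.

\begin{cor}\label{cor1}
As $\ep\to0$, the complexity is $\co(n^2/\ep^{3/2})$ in Theorem \ref{thm1}, and it is $\co(\ep^{-3/2})$ for fixed $n$ in Theorem \ref{thm2}. For a target as in Theorem \ref{thm3}, it is $\Omega(n^{3/2}/\ep^{3/2})$ in case (i), $\Omega(n^2/\ep^{3/2})$ in case (ii), and $\Omega(n^2/\ep^2)$ in case (iii).
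\end{cor}

\section{Proofs of Main Results}

The upper bounds use Lemma \ref{lem_win}, which attaches an error variable $\omega_l\ge\delta$ to each window. We write $\bar\omega$ for the sum of these variables over an epoch. In each case we show that an epoch is a contraction up to $\co(\bar\omega)$, and Lemma \ref{lem_rate} turns this into \eqref{new}.

\subsection{Proof of Theorem \ref{thm1}}

Take $\tau\le1$. Since $\hat x\in U$, we always have $\norm C\le K\tau\norm{\hat x-z_1}\le K\tau$. So \eqref{play} is feasible for small $\tau$ and $\delta$.

Consider an epoch. Let $x$, $x'$ and $x''$ be the victim's iterates at its start, after the listening window, and at its end. Put $e=\norm{x-z_1}$ and suppose that $x\in U$. Lemma \ref{lem_win} gives $\norm{x'-x}=\co(\bar\omega)$. Because $x$ is a candidate in the minimization that defines $\hat x$, the same lemma gives
\[
\sigma\norm{\hat x-x}\le2\norm{\hat g-\nabla_2J_2(x,z_2)}=\co(\bar\omega).
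\]
Hence $\norm C\le K\tau(e+\bar\omega)$ and $\norm C^2\le K\tau^2(e+\bar\omega)$. By construction $\Gamma^\top C^\top b=\tau(\hat x-z_1)$, so
\[
\Gamma^\top C^\top\nabla_2J_1(x',z_2)=\tau(x'-z_1)+\co(\bar\omega).
\]
Apply \eqref{push} to the second window, with $u=x'-\tau(x'-z_1)\in\cx_1$. For a small enough $\tau$, now fixed, we obtain a constant $K_1$ with
\begin{equation}\label{contract}
\norm{x''-z_1}\le(1-\tau+K\tau^2)e+K_1\bar\omega\le(1-\tau/2)e+K_1\bar\omega .
\end{equation}
By \eqref{stay}, every profile played in the epoch satisfies $\norm{\bar x_k-z}\le K(e+\bar\omega)$.

Let $\mathcal{A}=\{x_{1,k_0}\in U\}$. In case (b) this event is certain. In case (a), Lemma \ref{lem_burn} gives $\pp(\mathcal{A}^c)\le\delta^2$ for large $A$. Put $\omega_*=\tau\rho/(4K_1)$. On $\mathcal{A}\cap\{\sup_l\omega_l\le\omega_*\}$, inequality \eqref{contract} shows by induction that every epoch starts in $U$. Lemma \ref{lem_rate} now applies with $l_0=0$, $P=2$, and $W_j$ equal to the value of $e$ in epoch $j$. \hfill$\blacksquare$

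\subsection{Proof of Theorem \ref{thm2}}

\emph{Step 1: available directions.} By Assumption \ref{as4} and compactness, there are $\rho,\beta>0$ with two properties. First, on $\cx\cap\mathbb{B}_\rho(z)$ the inequality of item 1 holds and $\norm{\nabla_2J_1}\ge\beta$. Second, $\max_{y\in\cx_2}\norm{\nabla_2J_1(x_1,y)}\ge2\beta$ for every $x_1\in\cx_1$.

Let $W(X)=(J_2(X)-J_2(z))^{1/2}$. We have $W(X)^2\le\frac L2\norm{X-z}^2$ on $\cx$, so the cost bound in the theorem follows from \eqref{new}. Integrating item 1 along segments gives $W(X)^2\ge\frac\lambda2\norm{X-z}^2$ on $\cx\cap\mathbb{B}_\rho(z)$. In particular $\lambda\le L$. Since the minimizer is unique, there is $W_*>0$ with $\{W\le W_*\}\subset\mathbb{B}_\rho(z)$.

For a move $m=(B,h)$ let $F_m(X)=(\Gamma^\top B^\top\nabla_2J_1(X),h)$. Suppose that executing $m$ with amplitude $a$ in window $l$ takes the state from $X$ to $X'$. By \eqref{push} and nonexpansiveness of the projection,
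\begin{equation}\label{move}
\norm{X'-u}\le\norm{X-aF_m(X)-u}+K(a^2+\omega_l)\qquad\text{for all }u\in\cx .
\end{equation}
Let $\kappa=\min\{1,\beta/\norm{\Gamma^{-1}}\}$. Suppose that $b=\nabla_2J_1(X)$ has norm at least $\beta$, and let $v=(v_1,v_2)$ have norm at most $\kappa$. Then $(bv_1^\top\Gamma^{-1}/\norm b^2,\,v_2)$ is a move $m$ with $F_m(X)=v$. The map $m\mapsto F_m(X)$ is Lipschitz, uniformly in $X$. We can therefore fix $\nu$ so that, for all such $X$ and $v$,
\begin{equation}\label{net}
\norm{F_m(X)-v}\le\frac{\kappa\lambda}{4L}\le\frac\kappa4\qquad\text{for some }m\in\cd .
\end{equation}
From now on, constants may depend on $|\cd|$. Lemma \ref{lem_win} gives $\hat a\le K$, so all play is feasible for small $\tau$, $\alpha$ and $\delta$.

\emph{Step 2: one epoch of the local phase.} Let an epoch start at a state $X_0$ with $W(X_0)\le W_*$ and end at $X_+$. Put $e=\norm{X_0-z}$, so that $\lambda e\le\norm{\nabla J_2(X_0)}\le Le$. By \eqref{listen}, $a\le K\tau^2(e+\bar\omega)$. Taking $u=X$ in \eqref{move} shows that an execution shifts the state by $\co(a+\omega_l)$. A listening window shifts it by $\co(\omega_l)$. There are $\co(1/\tau)$ executions, so by \eqref{stay},
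\begin{equation}\label{near}
\text{all states and played profiles of the epoch lie within }\co(\tau e+\bar\omega)\text{ of }X_0 .
\end{equation}
If $\bar\omega>\tau^3e$, this gives $W(X_+)\le K\tau^{-3}\bar\omega$.

Suppose instead that $\bar\omega\le\tau^3e$. For small $\tau$, \eqref{listen} gives $\tau^2e/K\le a\le K\tau^2e$, and hence $\delta\le\bar\omega=\co(\tau a)$. On the region in \eqref{near} we have $\nabla J_2=\nabla J_2(X_0)+\co(\tau e)$. A reading is taken within $\co(\delta)$ of the state that ends its window, so it equals the value of $J_2$ at that state up to $\co(\tau ae)$. A trial leading from $X$ to $X'$ has $\norm{X'-X}=\co(a)$. It therefore changes the reading by
\begin{equation}\label{change}
\iprod{\nabla J_2(X_0)}{X'-X}+\co(\tau ae),
\end{equation}
which is always $\co(ae)$.

Let $v=\kappa(X_0-z)/e$, and let $m$ satisfy \eqref{net} at $X_0$. Consider any trial of $m$, leading from $X$ to $X'$. The point $u=X-(a\kappa/e)(X-z)$ lies in $\cx$ by convexity. By \eqref{near}, $u=X-av+\co(\tau a)$ and $F_m(X)=F_m(X_0)+\co(\tau)$. Thus \eqref{move} yields
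\[
\norm{X'-X+av}\le\frac{a\kappa\lambda}{4L}+\co(\tau a).
\]
For this trial, \eqref{change} is at most $-\kappa\lambda ae+\kappa\lambda ae/4+\co(\tau ae)\le-\kappa\lambda ae/2$. So all $\lceil1/\tau\rceil$ trials of $m$ are made. Each of the other moves raises the reading at most once. Summing the changes over the epoch gives, for small $\tau$,
\[
J_2(X_+)-J_2(X_0)\le-\frac{\kappa\lambda ae}{2\tau}+\co(ae)\le-\frac{\tau e^2}{K}.
\]
Fix such a $\tau$. Since $W(X_0)^2\le Le^2/2$, the two cases together give $\theta\in(0,1)$ and $K_1$, both depending on $\tau$, such that
\begin{equation}\label{local}
W(X_+)\le\theta W(X_0)+K_1\bar\omega,\qquad
\norm{\bar x_k-z}\le K_1\bigl(W(X_0)+\bar\omega\bigr)\ \text{ during the epoch}.
\end{equation}
An epoch has at most $P=1+2|\cd|\lceil1/\tau\rceil$ windows.

\emph{Step 3: the global phase.} Take $\alpha\le\beta/L$. At the start of a step, let $x_1$ be the victim's iterate and put $e=\norm{x_1-z_1}$. Let $v=(\kappa(x_1-z_1)/e,0)$, with $v=0$ if $e=0$. Call the step \emph{good} if the new base action satisfies $\norm{\nabla_2J_1(x_1,y)}\ge\beta$ and the move satisfies \eqref{net} at $(x_1,y)$. Such choices always exist. Call an excursion good if all its steps are good and its last reset is within $\alpha$ of $z_2$. Take $N_1=\lceil2D/(\alpha\kappa)\rceil$. Given the past, an excursion is good with probability at least $p=|\mathcal{Y}|^{-N_1-1}|\cd|^{-N_1}$.

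Take $N_2=\lceil2p^{-1}\log(1/\delta)\rceil$. Let $\mathcal{A}$ be the event that neither batch consists of $N_2$ excursions none of which is good. Then $\pp(\mathcal{A}^c)\le2(1-p)^{N_2}\le2\delta^2$.

Suppose that $\mathcal{A}$ occurs and that $\omega_l\le\alpha^2$ for all $l$. Consider a good step. If $e\ge\alpha\kappa$, then \eqref{push} with $u=x_1-\alpha v_1\in\cx_1$ bounds the victim's new distance from $z_1$ by $e-3\alpha\kappa/4+K\alpha^2$. If $e<\alpha\kappa$, the new distance is $\co(\alpha)$. For small $\alpha$, it is thus at most $\max\{e-\alpha\kappa/2,K\alpha\}$ in both cases. A good excursion therefore ends within $\co(\alpha)$ of $z$, and its reading is at most $J_2(z)+K\alpha^2\le J_2(z)+\alpha$.

It follows that $J_2(z)\le f\le J_2(z)+\alpha$, and that a good excursion in the second batch would pass the stopping test. So the global phase ends with a reading of at most $J_2(z)+2\alpha$. Its final state has $W^2\le2\alpha+\co(\delta)\le W_*^2$, once we fix $\alpha$ small enough.

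\emph{Step 4: conclusion.} Let $\omega_*=\min\{\alpha^2,(1-\theta)W_*/(K_1P)\}$. On $\mathcal{A}\cap\{\sup_l\omega_l\le\omega_*\}$, the local phase starts in $\{W\le W_*\}$ after at most $2N_2(N_1+1)$ windows. By \eqref{local}, every later epoch starts in that set as well. Lemma \ref{lem_rate} gives \eqref{new}. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm3}}

Write $\ce=\ce_N$, $e_k=x_{1,k}-z_1$ and $\mu_k=\mu_{1,k}$, and let $N\le k\le2N$. Since $\ex_k\mu_k=0$, we have $\ex\norm{\bar x_{1,k}-z_1}^2=\ex\norm{e_k}^2+\delta^2$. Hence $\delta^2\le\ce$ and $\ex\norm{e_k}^2\le\ce$. In proving (i)--(iii) we may assume $\ce\le\chi$. The condition on $N$ gives $ns_k\le q\chi$.

Choose $r>0$ with $\mathbb{B}_{2r}(z_1)\subset\cx_1$, so that $\mathbb{B}_r(z_1)\subset\cx_1^\delta$ for small $\delta$. Let $\psi(t)=-(\max\{r^2-t,0\})^2$ for $t\ge0$. Its derivative is $2$-Lipschitz and takes values in $[0,2r^2]$. If the projection in \eqref{victim} is active, the points before and after projection are both at distance at least $r$ from $z_1$. So in every case
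\[
\psi(\norm{e_{k+1}}^2)=\psi(\norm{e_k}^2+u_k),\qquad
u_k=-2ns_kJ_1(\bar x_k)\iprod{e_k}{\mu_k}+n^2s_k^2J_1(\bar x_k)^2 .
\]
With $\phi_k=\psi'(\norm{e_k}^2)$, the increment of $\psi$ is at least $\phi_ku_k-u_k^2$.

For small $\chi$, Markov's inequality shows that with probability at least $1/2$ we have both $\norm{e_k}\le r/2$ and $|J_1(\bar x_k)|\ge|J_1(z)|/2$. Thus $\ex[\phi_kJ_1(\bar x_k)^2]\ge r^2J_1(z)^2/8$. Also $\ex u_k^2\le Kn^2s_k^2(\ce+n^2s_k^2)\le K\chi n^2s_k^2$. For small $\chi$, therefore,
\[
\ex\psi(\norm{e_{k+1}}^2)-\ex\psi(\norm{e_k}^2)\ge\frac{n^2s_k^2}{K}-2s_kQ_k,\qquad
Q_k=n\,\ex\bigl[\phi_kJ_1(\bar x_k)\iprod{e_k}{\mu_k}\bigr].
\]
Sum over $N\le k<2N$. The left side totals at most $\ex\psi(\norm{e_{2N}}^2)-\psi(0)\le2r^2\ce$. Moreover $\sum s_k^2\ge q^2/(2\delta^2N)$ and $\sum s_k\le q/\delta$. For any $H\ge0$, we conclude that
\begin{equation}\label{lb}
Q_k\le H\ce\ \text{ for all }N\le k<2N\quad\Longrightarrow\quad\ce\ge\frac{n^2}{K\delta(\delta+H)N}.
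\end{equation}
It remains to find $H$ in each case. Subtracting the constant $J_1(z)$ from $J_1(\bar x_k)$ does not change $Q_k$, and $\ex\iprod{e_k}{\mu_k}^2\le\ce/n$.

\emph{Case (i).} Since $|J_1(\bar x_k)-J_1(z)|\le\bar J\norm{\bar x_k-z}$, the Cauchy--Schwarz inequality gives $Q_k\le K\sqrt n\,\ce$.

\emph{Case (ii).} Let $\hat e_k=e_k/\norm{e_k}$, or a fixed unit vector if $e_k=0$. Take $\Lambda_k=I$ and $w_k=\zeta_k\hat e_k$. Here the $\zeta_k$ are drawn independently with density $\varphi(t)=\cos^2(\pi t/2)$ on $[-1,1]$. Let $\mathcal{H}_k$ be generated by $\cf_k$, $\Theta_k$ and the deceiver's randomness in round $k$, so that $\bar x_{2,k}$ is $\mathcal{H}_k$-measurable.

Put $t_k=\iprod{\hat e_k}{\mu_k}$. Given $\cf_k$, the leak reveals $Y=t_k+\zeta_k$ and the component of $\mu_k$ orthogonal to $\hat e_k$. That component determines $a=|t_k|$ and leaves the sign of $t_k$ uniform. With $\varphi_\pm=\varphi(\cdot\pm a)$,
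\[
\ex[t_k\mid\mathcal{H}_k]=a\,\frac{\varphi_-(Y)-\varphi_+(Y)}{\varphi_-(Y)+\varphi_+(Y)} .
\]
Given $\cf_k$ and $a$, the second moment of this quantity is
\[
\frac{a^2}{2}\int\frac{(\varphi_--\varphi_+)^2}{\varphi_-+\varphi_+}\le a^2\int\bigl(\sqrt{\varphi_-}-\sqrt{\varphi_+}\bigr)^2\le Ka^4,
\]
because $\sqrt\varphi$ is Lipschitz with compact support. Since $\ex_ka^4=3/(n(n+2))$, the conditional mean $\ex[\iprod{e_k}{\mu_k}\mid\mathcal{H}_k]$ has second moment at most $K\ce/n^2$. Now expand
\[
J_1(\bar x_k)-J_1(z)=\bigl[J_1(x_{1,k},\bar x_{2,k})-J_1(z)\bigr]+\delta\iprod{\nabla_1J_1(z)}{\mu_k}+\co\bigl(\delta(\norm{\bar x_k-z}+\delta)\bigr).
\]
The bracket is $\mathcal{H}_k$-measurable and has second moment $\co(\ce)$, so it contributes $\co(\ce)$ to $Q_k$. As $\ex_k[\mu_k\mu_k^\top]=I/n$, the second term contributes $\co(\delta\sqrt\ce)=\co(\ce)$. By Cauchy--Schwarz, the last contributes $\co(\sqrt n\,\delta\,\ce)=\co(\ce)$. So we may take $H=K$.

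\emph{Case (iii).} Since $z_1$ is interior, the first block of $\gdec(z)$ vanishes. Lemma \ref{lem_mean} with $C=c\delta I$ then gives
\begin{equation}\label{weak}
\norm{n\ex_k[J_1(\bar x_k)\mu_k]}\le K\delta\bigl(\ex_k\norm{\bar x_k-z}+\delta\bigr).
\end{equation}
Hence $Q_k\le K\delta\ce$.

In each case, \eqref{lb} gives the claim after decreasing $\chi$. \hfill$\blacksquare$

\begin{remark}\label{rem_nec}
Suppose that $\Lambda_k\equiv0$, or that $J_1$ does not depend on $x_2$. Let $z$ be a DNE satisfying the hypotheses of Theorem \ref{thm3}, so that $\nabla_1J_1(z)=0$. Under any admissible strategy, $\bar x_{2,k}$ is either conditionally independent of $\mu_{1,k}$ or irrelevant to $J_1$. Identity \eqref{stokes} then gives \eqref{weak}, so the bound in (iii) applies to every admissible strategy. Thus \eqref{old} cannot be improved under the hypotheses of \cite{tap} alone.
\end{remark}

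\subsection{Proof of Corollary \ref{cor1}}

For the upper bounds, take $\delta^2=\ep/(2R)$ and $k\ge\max\{2k_0,2Mn^2/(\delta\ep)\}$, and note that $k_0=\co(n^2\ep^{-1}\log(1/\ep))$.

For the lower bounds, suppose that the error is at most $\ep$ from round $N$ on. Then $\delta\le\sqrt\ep$. If $N<n/(\chi\delta)$, applying Theorem \ref{thm3} at $\lceil n/(\chi\delta)\rceil$ bounds $\ep$ below by a positive constant, which is impossible for small $\ep$. So the theorem applies at $N$, and $\delta\le\sqrt\ep$ gives the three claims. \hfill$\blacksquare$

\section{Examples}

\emph{Resource allocation.} In the example of \cite{tap}, $\cx_i=[0,5]^2$, and each $J_i$ is $x_1^\top x_2$ plus a function of $x_i$ alone. The leak has $\Gamma=0.75I$, and the gain $c=0.8$ satisfies \eqref{small}. The DNE reported there has $z_1\approx(0.48,1.44)$, which gives $J_1(z)\approx-3.7$. Here $\nabla_2J_1(u,z_2)=u$, and $\nabla_2J_2(u,z_2)-u$ is constant. So Assumption \ref{as3} holds with $\sigma=1$ and $\rho=\beta=\norm{z_1}/2$. In this game DBL takes $\Theta(\ep^{-2})$ rounds. Strategy \ref{st1} takes $\Theta(\ep^{-3/2})$ rounds, and no deceiver achieves a smaller order.

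\emph{Beyond small gains.} Let $\cx_1=[1,3]$, $\cx_2=[0,2]$, $\Gamma=1$, and
\[
J_1(x)=x_1^2+x_1x_2,\qquad J_2(x)=(x_1-2)^2+(x_2-1)^2 .
\]
Then $\gdec(x)=((2+c)x_1+x_2,\ 2(x_2-1))$, and \eqref{small} reads $|c|<3/2$. For all these gains the DNE is the Nash equilibrium $(1,1)$, so the deceiver gains nothing. Its preferred profile $(2,1)$ is a DNE only for $c=-5/2$, and it is then unstable for the mean dynamics $\dot x=-\gdec(x)$. Assumption \ref{as4} holds, so Strategy \ref{st2} reaches this profile at the optimal rate.

\section{Conclusion}

Against the standard one-point learner, the optimal complexity of deception through leaked exploration is of order $\ep^{-3/2}$, for the nondegenerate targets covered by our bounds. Constant gains need order $\ep^{-2}$. Feedback also removes the need for monotonicity and small gains, and it lets a deceiver without a model reach its own global optimum. We leave two questions open. The first is whether $x_c^*$ itself can be reached at the faster rate without knowing its location. The second is whether the model-free result holds with constants polynomial in $n$.

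\section{Appendix}

Assumptions \ref{as1} and \ref{as2} hold throughout, and $\delta$ is small. We use the maximal Azuma--Hoeffding inequality: if a real martingale has $Z_0=0$ and increments bounded by constants $b_k$, then $\pp(\max_jZ_j\ge t)\le\exp(-t^2/(2\sum b_k^2))$ for $t>0$. The first lemma is the computation of \cite[Lemma~2]{tap}, carried out for a matrix gain.

\begin{lemma}\label{lem_mean}
Suppose that $\bar x_{2,k}=\tilde y+\delta\mu_{2,k}+C\Theta_k$, where $\tilde y\in\cx_2^t$ and $C$ are $\cf_k$-measurable and $t\le r_2$ is as in \eqref{play}. With gradients evaluated at $(x_{1,k},\tilde y)$,
\begin{align*}
n\ex_k[J_1(\bar x_k)\mu_{1,k}]&=\delta\nabla_1J_1+\Gamma^\top C^\top\nabla_2J_1+\co\bigl((\delta+\norm C)^2\bigr),\\
n\ex_k[J_2(\bar x_k)\mu_{2,k}]&=\delta\nabla_2J_2+\co\bigl(\delta(\delta+\norm C)\bigr).
\end{align*}
\end{lemma}

\begin{proof}
Let $\mu$ be uniform on $\mathbb{S}^n$ and $u$ uniform on the unit ball. For a $C^1$ function $g$, the divergence theorem gives
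\begin{equation}\label{stokes}
n\,\ex[g(\mu)\mu]=\ex[\nabla g(u)].
\end{equation}
Condition on $\cf_k$, $\mu_{2,k}$, $\Lambda_k$ and $w_k$. As a function of $\mu_{1,k}$, the cost $J_1(\bar x_k)$ has gradient $\delta\nabla_1J_1+\Lambda_k^\top C^\top\nabla_2J_1$. On the unit ball, this is evaluated at points of $\cx$ within $\co(\delta+\norm C)$ of $(x_{1,k},\tilde y)$. Lipschitz continuity of $\nabla J_1$ and $\ex_k\Lambda_k=\Gamma$ give the first identity. The second follows in the same way by differentiating in $\mu_{2,k}$.
\end{proof}

\begin{lemma}\label{lem_conc}
Let $(\xi_k)$ be a finite sequence of vector martingale differences, with $\ex_k\xi_k=0$ and $\norm{\xi_k}\le b_k$ for constants $b_k$. Put $V=\sum b_k^2$. Let $(d_k)$ be adapted, start at $0$, and satisfy $\norm{d_{k+1}}\le\norm{d_k+\xi_k}$. Then $\pp(\max_k\norm{d_k}>t)\le2\exp(-t^2/(32V))$ for all $t>0$.
\end{lemma}

\begin{proof}
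The bound is trivial if $t^2<2V$. Otherwise, consider the martingale $Z_j=\sum_{k<j}2\iprod{d_k}{\xi_k}\mathbf{1}\{\norm{d_k}\le t\}$, whose increments are bounded by $2tb_k$. At the first $j$ with $\norm{d_j}>t$, we have $t^2<V+Z_j$, so $Z_j>t^2/2$. The Azuma--Hoeffding inequality gives the claim.
\end{proof}

\begin{lemma}\label{lem_win}
Suppose that the deceiver plays \eqref{play}, with $t\le r_2$, in every window. There are random variables $\omega_l\ge\delta$ with
\begin{equation}\label{tail}
\pp(\omega_l>\delta+r)\le6\exp\bigl(-r^2/(Kn^2s_{k_l})\bigr)\qquad(r>0)
\end{equation}
for which the following hold. Let $X=(x,y)$ be the state at the start of window $l$, let $x'=x_{1,k_{l+1}}$, and let $v=\Gamma^\top C^\top\nabla_2J_1(X)$. Then
\begin{align}
\norm{\bar x_k-X}&\le K(\norm C+\omega_l)&&\text{for all }k\in I_l,\label{stay}\\
\norm{x'-u}&\le\norm{x-v-u}+K(\norm C^2+\omega_l)&&\text{for all }u\in\cx_1.\label{push}
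\end{align}
If $C=0$, then the last profile played is within $\co(\delta)$ of $(x',y)$, we have $\hat a\le K$, and
\begin{equation}\label{listen}
\norm{\hat g-\nabla_2J_2(X)}\le K\omega_l,\qquad
\frac{\norm{\nabla J_2(X)}}{2n}-K\omega_l\le\hat a\le K\bigl(\norm{\nabla J_2(X)}+\omega_l\bigr).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Definition of $\omega_l$.} Let $v_k=n\ex_k[J_1(\bar x_k)\mu_{1,k}]$. Define a comparison sequence by $\tilde x_{k_l}=x$ and $\tilde x_{k+1}=\pr_{\cx_1^\delta}(\tilde x_k-s_kv_k)$. By nonexpansiveness, $d_k=x_{1,k}-\tilde x_k$ satisfies the hypothesis of Lemma \ref{lem_conc}, with $\xi_k=s_k(v_k-nJ_1(\bar x_k)\mu_{1,k})$ and $b_k=2n\bar Js_k$.

By \eqref{win}, the victim's iterate moves by $\co(\delta)$ per round. If $C=0$, consecutive profiles in the window therefore differ by $\co(\delta)$, and so $|\Delta_k|\le K\delta$. This proves the claim about the last profile and the bound $\hat a\le K$. It also shows that the summands of $\hat g$ and $\hat a$, minus their conditional means, are martingale differences bounded by $Kns_k$.

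Let $\omega_l$ be the sum of $\delta$, of $\max_{k_l\le k\le k_{l+1}}\norm{d_k}$, and, when $C=0$, of the norms of these two martingale sums. Since $\sum_{k\in I_l}s_k^2\le2s_{k_l}$, Lemma \ref{lem_conc} and a union bound give \eqref{tail}.

\emph{Motion of the victim.} Feasibility implies $\norm C\le K$, so Lemma \ref{lem_mean} gives $\norm{v_k}\le K(\delta+\norm C)$. Hence $\norm{x_{1,k}-x}\le\norm{d_k}+\norm{\tilde x_k-x}\le K(\norm C+\omega_l)$, which proves \eqref{stay}. Using Lemma \ref{lem_mean} again, we get $\norm{v_k-v}\le K(\norm C^2+\omega_l)$.

Let $S=\sum_{k\in I_l}s_k$ and $u^\delta=T_1^\delta(u)$. Set $u_{k_l}=x$ and $u_{k+1}=u_k+s_k(u^\delta-x)/S$. These points lie in $\cx_1^\delta$, and the last one is $u^\delta$. Therefore
\[
\norm{\tilde x_{k+1}-u_{k+1}}\le\norm{\tilde x_k-u_k}+s_k\norm{v_k+(u^\delta-x)/S}.
\]
Summing gives $\norm{\tilde x_{k_{l+1}}-u^\delta}\le\norm{x-Sv-u^\delta}+K(\norm C^2+\omega_l)$. Since $S-1$ and $\norm{u^\delta-u}$ are $\co(\delta)$ and $\norm{d_{k_{l+1}}}\le\omega_l$, inequality \eqref{push} follows.

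\emph{Listening.} Let $C=0$. The weights $s_k$ in \eqref{stats} sum to $1+\co(\delta)$. By Lemma \ref{lem_mean} and \eqref{stay}, $(n/\delta)\ex_k[\Delta_k\mu_{2,k}]=\nabla_2J_2(X)+\co(\omega_l)$, which gives the bound on $\hat g$. By \eqref{stay}, $|\Delta_k|\le K\delta(\norm{\nabla J_2(X)}+\omega_l)$, which gives the upper bound on $\hat a$.

For the lower bound, put $g_k=\nabla J_2(x_{1,k},y)$ and $Z=\iprod{g_k}{(\mu_{1,k},\mu_{2,k})}$. Taylor's formula writes $\Delta_k/\delta$ as $Z$, plus an $\cf_k$-measurable term, plus $\co(\delta)$. Given $\cf_k$, the variable $Z$ is symmetric, so $\ex_k|\Delta_k|/\delta\ge\ex_k|Z|-K\delta$. From $\ex_kZ^2=\norm{g_k}^2/n$ and $|Z|\le\sqrt2\norm{g_k}$ we get $\ex_k|Z|\ge\norm{g_k}/(\sqrt2\,n)$. Finally, $g_k=\nabla J_2(X)+\co(\omega_l)$.
\end{proof}

\begin{lemma}\label{lem_rate}
In the setting of Lemma \ref{lem_win}, let $\theta\in(0,1)$ and $P,K_1,\omega_*>0$ be independent of $\delta$, and let $\pp(\mathcal{A}^c)\le2\delta^2$. Suppose that the following holds on $\mathcal{A}\cap\{\sup_l\omega_l\le\omega_*\}$. From a possibly random index $l_0\le K_1\log(1/\delta)$ on, the windows are grouped into consecutive epochs $j=0,1,\dots$ of at most $P$ windows each. There are numbers $W_j\ge0$ with $W_0\le K_1$ such that
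\[
W_{j+1}\le\theta W_j+K_1\bar\omega_j,\qquad
\norm{\bar x_k-z}\le K_1(W_j+\bar\omega_j)\ \text{ during epoch }j,
\]
where $\bar\omega_j$ is the sum of the $\omega_l$ over epoch $j$. Then \eqref{new} holds for all small $\delta$.
\end{lemma}

\begin{proof}
Constants in this proof may also depend on $\theta$, $P$, $K_1$ and $\omega_*$. By \eqref{win}, $k_l\ge k_0(1+l\delta/q)$, so $1/(n^2s_{k_l})\ge1/(q\delta)+l/q^2$. For $\delta\le\omega_*/2$, summing \eqref{tail} over $l$ gives $\pp(\sup_l\omega_l>\omega_*)\le Ke^{-1/(K\delta)}=\co(\delta^2)$. Since $\cx$ is bounded, the complement of the stated event contributes $\co(\delta^2)$ to the mean-square error.

Let $k\ge2k_0$ lie in window $l$, and put $\vartheta=\theta^{1/P}$. By \eqref{win}, $l+1\ge q\log2/(2\delta)$. For small $\delta$ we thus have $l\ge2l_0$ and $\vartheta^{l-l_0}\le\delta$. A window $l'\in[l_0,l]$ precedes window $l$ by at least $(l-l')/P-1$ epochs. Iterating the recursion on the stated event therefore gives
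\[
\norm{\bar x_k-z}\le K\Bigl(\delta+\sum_{0\le l'\le l+P}\vartheta^{\,l-l'}\omega_{l'}\Bigr).
\]
The coefficients on the right are deterministic. By \eqref{tail} and \eqref{win},
\[
(\ex\omega_{l'}^2)^{1/2}\le K\bigl(\delta+n\sqrt{s_{k_{l'}}}\bigr)\le K\bigl(\delta+n\sqrt{s_k}\bigr)e^{\delta\max\{l+1-l',0\}/q}.
\]
For small $\delta$ we have $\vartheta e^{\delta/q}\le\sqrt\vartheta$. Minkowski's inequality then bounds the $L^2$ norm of the sum by $K(\delta+n\sqrt{s_k})$. Squaring and using $s_k=q/(\delta k)$ gives \eqref{new}.
\end{proof}

\begin{lemma}\label{lem_burn}
Let $\gdec$ be $\gamma_c$-strongly monotone, and let $\rho>0$. If $A$ is large enough and $\delta$ small enough, the DBL iterates satisfy $\pp(\norm{x_{k_0}-x_c^*}>\rho)\le\delta^2$.
\end{lemma}

\begin{proof}
Write $z=x_c^*$, $z^\delta=(T_1^\delta(z_1),T_2^{\delta_c}(z_2))$ and $V_k=\norm{x_k-z^\delta}^2$. Then $\norm{z^\delta-z}=\co(\delta)$. The joint estimator $\hat G_k=(n/\delta)(J_1(\bar x_k)\mu_{1,k},J_2(\bar x_k)\mu_{2,k})$ has norm $\co(n/\delta)$. By Lemma \ref{lem_mean}, $\ex_k\hat G_k=\gdec(x_k)+\co(\delta)$. Strong monotonicity and the definition of the DNE give $\iprod{\ex_k\hat G_k}{x_k-z^\delta}\ge\gamma_cV_k-K\delta$. Hence
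\[
V_{k+1}\le(1-2\gamma_c\eta_k)V_k+K\delta\eta_k+Kn^2\eta_k^2/\delta^2+\eta_k\xi_k,
\]
where the $\xi_k$ are martingale differences with $|\xi_k|\le Kn/\delta$.

Fix $a\in(0,1/2)$ with $(2a)^{2q\gamma_c}D^2\le\rho^2/16$, and iterate from $k'=\lceil ak_0\rceil$ to $k_0$. For small $\delta$, the factors $1-2\gamma_c\eta_k$ lie in $[0,1]$, and their product is at most $(2a)^{2q\gamma_c}$. Also $(n/\delta)^2\sum_{k\ge k'}\eta_k^2\le K/(A\log(1/\delta))$. It follows that
\[
V_{k_0}\le\rho^2/16+K\delta+K/A+Z,
\]
where $Z$ is a sum of the terms $\eta_k\xi_k$ with deterministic weights in $[0,1]$. The Azuma--Hoeffding inequality gives $\pp(Z>\rho^2/16)\le\delta^{A/K}$. For large $A$ and small $\delta$, we get $V_{k_0}\le\rho^2/4$ with probability at least $1-\delta^2$. Since $\norm{z^\delta-z}\le\rho/2$ for small $\delta$, the claim follows.
\end{proof}

\end{document}
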